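# On the Fixed Points of Edge Deletion: A Sharp Threshold in the Probability of Evidence

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the iterative method of Choi, Chan and Darwiche for deleting edges from a Bayesian network, which looks for parameters that equal the posteriors they induce. We determine how closely this fixed point equation can be satisfied in polynomial time. Suppose that the deleted edges leave binary variables, and that the evidence has probability at least $p$ under every setting of the parameters, for a fixed rational $0<p<1$. If inference is tractable after deletion, one pass that ignores the evidence meets any fixed tolerance above $\min\{1/2,(1-p)/(2p)\}$. We show that meeting any positive tolerance below this value is PPAD-hard. This holds with a single observation, when the true posteriors are easy to compute, and when deletion leaves a polytree (whose other variables may have polynomially many states). We also obtain the exact threshold for every fixed number of states and every norm.

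## 1 INTRODUCTION

Exact inference in a Bayesian network is practical when the treewidth is small, and the treewidth can be made small by deleting edges. One must then decide what a child should assume about the parent it has lost. In [Choi *et al.*, 2005], an edge $Y\to X$ is deleted by averaging the conditional probability table (CPT) of $X$ over the posterior $Pr(Y|\mathbf e)$. The approximation is thereby adapted to the evidence $\mathbf e$.

Since this posterior is generally unknown, those authors propose an iteration. One guesses the posteriors, deletes the edges accordingly, and takes the posteriors of the simplified network as the next guess. The iteration stops when the guesses change by less than some tolerance. It performed well in their experiments, but to our knowledge the complexity of the problem it solves has remained open.

Which tolerances can be guaranteed in polynomial time, by this iteration or by any replacement for it? There is a simple baseline. Likely evidence cannot move a marginal very far. We can therefore compute a prior, list the posteriors that evidence of the given probability could produce, and guess the center of that set. This baseline never looks at what was observed.

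We show that the baseline is optimal in the worst case, unless every problem in PPAD can be solved in polynomial time. The result holds for each fixed number of states of the deleted parents, each norm, and each fixed rational lower bound on the probability of evidence in the simplified networks. On our hard instances the true posteriors are easy to compute, so the fixed point can be harder to find than the quantity it was introduced to replace.

Section 2 defines the problem, and Section 3 states the matching bounds. Section 4 describes the hard networks. We discuss previous work in Section 5 and conclude in Section 6. The proofs appear in the Appendix.

## 2 DELETING EDGES

Fix an integer $k\ge2$, a rational number $0<p<1$, and a norm $\|\cdot\|$ on $\mathbb R^k$. Let $\Delta$ be the set of distributions on $[k]=\{1,\dots,k\}$.

An instance consists of a Bayesian network $N$ with explicit rational CPTs, evidence $\mathbf e$, and a set of edges to delete. A *cut variable* is a variable with a deleted outgoing edge. Each cut variable has $k$ states, and the other variables are unrestricted.

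**Definition 1 (Simplified Network)** *Let $\theta$ assign a distribution $\theta_Y\in\Delta$ to each cut variable $Y$. The network $N_\theta$, with distribution $Pr_\theta$, is obtained by removing each deleted edge $Y\to X$ and replacing the entries $Pr(x|y\mathbf u)$ in the CPT of $X$ by*
$$\sum_y Pr(x|y\mathbf u)\,\theta_Y(y).$$

This is the rule of [Choi *et al.*, 2005], whose iteration is $\theta_Y\leftarrow Pr_\theta(Y|\mathbf e)$. Note that if $X$ is a deterministic copy of its only parent $Y$, then deletion makes $X$ a root with prior $\theta_Y$.

**Definition 2 (Approximate Fixed Point)** *The residual of $\theta$ is*
$$\max_Y\|Pr_\theta(Y|\mathbf e)-\theta_Y\|,$$
*where $Y$ ranges over the cut variables. An $\epsilon$-fixed point is a $\theta$ with residual at most $\epsilon$.*

The residual is the change made by one iteration, so it is the quantity tested by the stopping rule.

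We call the evidence *$p$-likely* if $Pr_\theta(\mathbf e)\ge p$ for all $\theta$. The update is then Lipschitz with a polynomial constant. Brouwer's theorem gives an exact fixed point, and rounding gives an $\epsilon$-fixed point of polynomial size for each fixed $\epsilon>0$. The issue is whether one can be found.

## 3 QUALITY OF FIXED POINTS

### 3.1 IGNORING THE EVIDENCE

If a variable has prior $q$ and the evidence has probability at least $p$, then its posterior lies in the polytope
$$K(q)=\{r\in\Delta:\ p\,r_j\le q_j\text{ for all }j\}.$$
Our threshold is the largest radius of such a polytope:
$$\rho\stackrel{def}{=}\sup_{q\in\Delta}\ \min_{c\in\Delta}\ \max_{r\in K(q)}\|r-c\|.$$

**Theorem 1** *Fix $\epsilon>\rho$. For $p$-likely evidence, an $\epsilon$-fixed point can be found in polynomial time together with one computation of a prior marginal in a simplified network for each cut variable. The algorithm does not read $\mathbf e$.*

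In particular, the total time is polynomial when deletion leaves a polytree, by which we mean a network with no undirected cycle. The next theorem evaluates the threshold for the two usual norms.

**Theorem 2** *For the maximum norm,*
$$\rho=\max\left\{\min\left\{\frac1k,\frac{(k-1)(1-p)}{kp}\right\},\ \max_{2\le b\le k}\frac{\min\{b,1/p\}-1}{b}\right\}.$$
*For total variation, $\rho=1-p$ if the denominator of $p$ is at most $k$, and $\rho=1-1/k$ if $p\le1/k$. For $k=2$, both norms give*
$$\rho=\min\left\{\frac12,\frac{1-p}{2p}\right\}.$$

### 3.2 USING THE EVIDENCE

One might expect to do much better by examining the evidence, especially when it is a single observation. Our main result shows that the guarantee cannot be improved.

**Theorem 3** *Fix $0<\epsilon<\rho$. Finding an $\epsilon$-fixed point is PPAD-hard, even when all of the following hold:*

1. *The evidence is the value of one binary leaf $E$.*
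2. *$Pr(\mathbf e)=p$, and $Pr_\theta(\mathbf e)=p$ for every $\theta$.*
3. *Each node loses at most one incoming edge, and $N_\theta$ is a polytree.*
4. *In $N$, the leaf $E$ is independent of the remaining variables, and all posterior marginals can be computed exactly in polynomial time.*

The theorem applies to every algorithm, including damped and accelerated versions of the iteration. For example, the experiments of [Choi *et al.*, 2005] use the tolerance $10^{-8}$. With binary cut variables and the maximum norm, meeting this tolerance is hard for every rational $p<1/(1+2\cdot10^{-8})$.

In our networks, some variables that are not cut have polynomially many states. Replacing these by their binary digits gives a version of Theorem 3 in which every variable has at most $k$ states, and $N_\theta$ has logarithmic treewidth instead of being a polytree. Indeed, the families of a polytree form a jointree, and each family is replaced by logarithmically many variables.

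## 4 THE HARD NETWORKS

The network we construct reads the proposed parameters and makes the observation mean an event that they predict badly. It cannot always succeed, since a fixed point exists. We arrange that every failure reveals a solution to a hard search problem. From now on, we rescale the norm so that $\|v\|\le\|v\|_1$.

### 4.1 CHOOSING WHAT IS OBSERVED

Let $\Omega$ be a uniform root on $[m]$, where $pm$ is an integer. For each function $f:[m]\to[k]$, add a *probe* $Y_f=f(\Omega)$. The probes will be cut variables, and a *setting* $t=(t_f)$ assigns a parameter in $\Delta$ to each of them.

For $A\subseteq[m]$, define
$$\pi_f(A)_j=\frac{|A\cap f^{-1}(j)|}{pm},\qquad R(t,A)=\max_f\|\pi_f(A)-t_f\|.$$
A *window* is a subset of $[m]$ of size $pm$. If $A$ is a window, then $R(t,A)$ is the residual of the probes when $\Omega\in A$ is observed. With the distances
$$d(A,B)=\frac{|A\setminus B|+|B\setminus A|}{pm},\qquad d(t,t')=\max_f\|t_f-t'_f\|_1,$$
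we have
$$\|\pi_f(A)-\pi_f(B)\|\le d(A,B),\qquad |R(t,A)-R(t',B)|\le d(t,t')+d(A,B).\tag{1}$$

Posteriors vary continuously with $\theta$, so the network must be able to change its window gradually while keeping the residual large.

**Lemma 1** *For every $\eta>0$ there are positive integers $m,\ell$, with $pm$ an integer, and a window $A_t$ for each setting $t$, with the following property. For any settings $t,t'$ there are windows $A_t=A^0,A^1,\dots,A^\ell=A_{t'}$ such that consecutive windows are at distance at most $\eta$, and*
$$\max\{R(t,A^i),R(t',A^i)\}\ge\rho-\eta\qquad\text{for }0\le i\le\ell.$$

### 4.2 HIDING THE FAILURES

Lemma 1 lets us move between two choices, but does not say what to do where more choices meet. We make those places hard to find.

In the problem SPERNER, a Boolean circuit colors the integer points $(i,j)$ with $i,j\ge0$ and $i+j\le M$, where $M$ is given in binary. The colors are $0,1,2$. Color 1 is absent when $i=0$, color 2 when $j=0$, and color 0 when $i+j=M$. The lines on which $i$, $j$ or $i+j$ is an integer divide the region into triangular cells. Finding a cell with three colors is PPAD-complete [Chen and Deng, 2009].

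The *skeleton* of a cube $[0,1]^T$ consists of the points with at most one coordinate outside $\{0,1\}$.

**Lemma 2** *Fix a finite set $T$. For each SPERNER instance there is a map $\Phi:[0,1]^T\to[0,1]^T$, computable exactly in polynomial time on rational points, such that:*

- *$\Phi$ leaves unchanged every coordinate equal to 0 or 1;*
- *$\Phi$ has Lipschitz constant at most $L=(1+12M)^{|T|^2}$ in the maximum norm;*
- *any rational $x$ with $\Phi(x)$ outside the skeleton yields a three-colored cell in polynomial time.*

### 4.3 COMPUTING WITH PARAMETERS

The polytree must now evaluate $\Phi$ to exponential precision. We store intermediate results in the parameters of further cut variables. These parameters may be wrong by $\epsilon$, which can be so large that one parameter is consistent with $k-1$ different intended values. The next lemma shows that computation is still possible.

Let $\Gamma_n=\{0,\frac1{2^n-1},\frac2{2^n-1},\dots,1\}^T$.

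**Lemma 3** *Fix $0<\epsilon<\rho$, $0<\eta<(\rho-\epsilon)/2$, nonempty finite sets $T$ and $\mathcal A$, and a continuous map $u$ from the parameters of a fixed number of given $k$-valued variables to $[0,1]^T$. Let $S=\lceil|T|/\eta\rceil$. Given a Boolean circuit for $\Psi:\Gamma_n\to\mathcal A$, one can in polynomial time add descendants of the given variables, including $\mathcal A$-valued variables $O_1,\dots,O_S$, and mark edges for deletion, so that:*

*(a) The given variables become cut variables, and all edges from them to new variables are deleted. Each cut variable has $k$ states, and each node loses at most one incoming edge. After deletion the new variables form a forest, in which $O_1,\dots,O_S$ lie in distinct trees containing no cut variable. All new CPTs are deterministic before deletion.*

*(b) Suppose that a rational $\theta$ satisfies $\|Pr_\theta(W)-\theta_W\|\le\epsilon$ for every new cut variable $W$. Then there are points $x^1,\dots,x^S\in\Gamma_n$, computable from $\theta$ in polynomial time, and at least $(1-\eta)S$ "clean" indices, such that for all clean $s,s'$:*

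- *$\|x^s-x^{s'}\|_\infty\le1/(2^n-1)$;*
- *$x^s$ agrees with $u(\theta)$ in each coordinate where $u(\theta)$ is 0 or 1;*
- *$Pr_\theta(O_s=\Psi(x^s))\ge1-\eta$.*

To prove Theorem 3, we let each $O_s$ be a window. Apart from a small correction, the observation reports that $\Omega$ lies in a randomly chosen one of these windows.

## 5 PREVIOUS WORK

The bounds of [Choi *et al.*, 2005] concern deletion with the true posteriors, while the iteration is evaluated empirically. In [Choi and Darwiche, 2006a], soft evidence is added to the deleted parent, and a different fixed point equation is shown to generalize belief propagation. In [Choi and Darwiche, 2006b], the parameters are fitted using the true marginals. For the Bethe free energy of sparse binary pairwise models, approximate stationary points can be found in polynomial time [Shin, 2012]. Our theorems concern the original equation and make no claim about these variants.

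The closest tight bound we know is for graphical games with two actions, where uniform play achieves error $1/2$ and any smaller constant is PPAD-hard [Deligkas *et al.*, 2023]. That proof simulates a cyclic circuit [Deligkas *et al.*, 2022] gate by gate, and its error bound lets each player encode a bit. In our setting all feedback must pass through one event of prescribed probability, and the tolerance can be too large for a parameter to encode a bit.

Several ingredients come from earlier work. Lemma 2 is a version, for cubes, of the theorem of [Gao *et al.*, 2024] that three colors are hard to find in a Sperner coloring of any dimension. We prove it by treating coordinates in pairs, as in pipage rounding [Ageev and Sviridenko, 2004]. In Lemma 3, averaging over thresholds follows [Daskalakis *et al.*, 2009], and the use of Gray codes to contain an unreliable bit is as in [Friedrichs *et al.*, 2018]. Pruning a self-reduction with short lists of answers is an idea from [Goldsmith *et al.*, 1987; Cai and Hemachandra, 1989], and the step that drops a coordinate is an instance of [Bondy, 1972].

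## 6 CONCLUSION

We identified the tolerance at which the fixed point problem of edge deletion becomes PPAD-hard, for $p$-likely evidence and cut variables with a fixed number of states. In the worst case, examining the evidence gives no better guarantee than knowing a bound on its probability. The result concerns the residual, rather than the distance to the true posterior, and it leaves the single value $\epsilon=\rho$ undecided. The constants in our reduction are large, so it does not predict failure on benchmark networks. It does show that a polynomial convergence guarantee for the method would need assumptions beyond likely evidence, few observations and a tractable simplified network.

**References**

[Ageev and Sviridenko, 2004] A. Ageev and M. Sviridenko. Pipage rounding: A new method of constructing algorithms with proven performance guarantee. *Journal of Combinatorial Optimization*, 8:307–328, 2004.

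[Bondy, 1972] J. A. Bondy. Induced subsets. *Journal of Combinatorial Theory B*, 12:201–202, 1972.

[Cai and Hemachandra, 1989] J.-Y. Cai and L. Hemachandra. Enumerative counting is hard. *Information and Computation*, 82:34–44, 1989.

[Chen and Deng, 2009] X. Chen and X. Deng. On the complexity of 2D discrete fixed point problem. *Theoretical Computer Science*, 410:4448–4456, 2009.

[Choi *et al.*, 2005] A. Choi, H. Chan, and A. Darwiche. On Bayesian network approximation by edge deletion. In *UAI*, pages 128–135, 2005. arXiv:1207.1370.

[Choi and Darwiche, 2006a] A. Choi and A. Darwiche. An edge deletion semantics for belief propagation and its practical impact on approximation quality. In *AAAI*, 2006.

[Choi and Darwiche, 2006b] A. Choi and A. Darwiche. A variational approach for approximating Bayesian networks by edge deletion. In *UAI*, 2006. arXiv:1206.6817.

[Daskalakis *et al.*, 2009] C. Daskalakis, P. Goldberg, and C. Papadimitriou. The complexity of computing a Nash equilibrium. *SIAM Journal on Computing*, 39:195–259, 2009.

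[Deligkas *et al.*, 2022] A. Deligkas, J. Fearnley, A. Hollender, and T. Melissourgos. Pure-Circuit: Strong inapproximability for PPAD. In *FOCS*, 2022. arXiv:2209.15149.

[Deligkas *et al.*, 2023] A. Deligkas, J. Fearnley, A. Hollender, and T. Melissourgos. Tight inapproximability for graphical games. In *AAAI*, 2023. arXiv:2209.15151.

[Friedrichs *et al.*, 2018] S. Friedrichs, M. Függer, and C. Lenzen. Metastability-containing circuits. *IEEE Transactions on Computers*, 67(8), 2018.

[Gao *et al.*, 2024] R. Gao, M. Roghani, A. Rubinstein, and A. Saberi. Hardness of approximate Sperner and applications to envy-free cake cutting. In *FOCS*, 2024. arXiv:2409.15713.

[Goldsmith *et al.*, 1987] J. Goldsmith, D. Joseph, and P. Young. Self-reducible, P-selective, near-testable, and P-cheatable sets: The effect of internal structure on the complexity of a set. In *Structure in Complexity Theory*, pages 50–59, 1987.

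[McDiarmid, 1989] C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, pages 148–188, 1989.

[Shin, 2012] J. Shin. The complexity of approximating a Bethe equilibrium. arXiv:1109.1724. Conference version in *AISTATS*, 2012.

## A PROOFS

Throughout, $k$, $p$, $\epsilon$ and the norm are fixed, so finite objects depending only on them may be built into an algorithm. The polytope $K(q)$ is defined by $2k$ inequalities within a hyperplane, and so has at most $4^k$ vertices. By convexity, the largest distance from a point to $K(q)$ is attained at a vertex.

**Proof of Theorem 1.** Let $\gamma=(\epsilon-\rho)/3$. Fix a finite rational $\gamma$-net of $\Delta$, and a finite table from which distances in $\Delta$ can be estimated within $\gamma$.

Process the cut variables in a topological order of $N$. The prior $q=Pr_\theta(Y)$ depends only on parameters of proper ancestors of $Y$ in $N$, which have already been chosen. Compute $q$ and the vertices of $K(q)$. Let $\theta_Y$ be the net point that minimizes the estimated largest distance to these vertices. Then every point of $K(q)$ is within $\rho+3\gamma=\epsilon$ of $\theta_Y$.

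Later choices do not change $q$. For the final $\theta$ we have
$$p\,Pr_\theta(y|\mathbf e)\le Pr_\theta(y,\mathbf e)\le q_y,$$
so $Pr_\theta(Y|\mathbf e)\in K(q)$. △

**Proof of Theorem 2.** On $K(q)$, coordinate $j$ ranges from $l_j=\max\{0,1-(1-q_j)/p\}$ to $h_j=\min\{1,q_j/p\}$. In the maximum norm, the radius is at most $z$ exactly when we can choose $c_j\in[\max\{0,h_j-z\},\,l_j+z]$ with sum 1. This is equivalent to
$$h_j-l_j\le2z\ \text{ for all }j,\qquad \sum_j\max\{0,h_j-z\}\le1,\qquad \sum_j(l_j+z)\ge1.$$
The largest possible sum of $b$ of the $h_j$ is $\min\{b,1/p\}$, attained when $q$ is uniform on those $b$ states. So the second condition holds for all $q$ exactly when $\min\{b,1/p\}-bz\le1$ for $2\le b\le k$. The case $b=2$ implies the first condition, since $h_j-l_j\le\min\{1,1/p-1\}$. By convexity, $\sum_jl_j$ is smallest for uniform $q$. So the third condition holds for all $q$ exactly when $z\ge\min\{1/k,(k-1)(1-p)/(kp)\}$. This proves the first formula.

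For total variation, every $r\in K(q)$ has $\sum_j\min\{r_j,q_j\}\ge p$. Taking $c=q$ gives $\rho\le1-p$. If $p=a/b$ with $b\le k$, let $q$ be uniform on $b$ states. Any $c$ gives mass at most $p$ to some $a$ of these states. The uniform distribution on those $a$ states lies in $K(q)$ and is at distance at least $1-p$ from $c$. If $p\le1/k$, then $K(q)=\Delta$ for uniform $q$, and $\Delta$ has radius $1-1/k$. For $k=2$, the two distances coincide. △

**Proof of Lemma 1.** Let $\gamma=\eta/5$ and $b=\lceil1/(\gamma p)\rceil$. Choose $q$ such that $K(q)$ has radius at least $\rho-\gamma$. We take $m$ to be a large multiple of $b$ with $pm$ an integer. Let $\mu$ be the distribution on subsets of $[m]$ that includes each element independently with probability $p$.

For a setting $t$, let $\mathcal G_t$ be the family of sets $A$ with
$$R(t,A)\ge\rho-2\gamma\qquad\text{and}\qquad \big||A|-pm\big|\le\gamma pm.$$
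We first show that $\mu(\mathcal G_t)\ge4^{-k}/2$. For each $f$, choose a vertex $r(f)$ of $K(q)$ with $\|r(f)-t_f\|\ge\rho-\gamma$. Draw the values $f(\omega)$ independently from $q$. Some vertex $r$ satisfies $r(f)=r$ with probability at least $4^{-k}$. Fix this $r$, and put each $\omega$ in $A$ independently with probability $p\,r_{f(\omega)}/q_{f(\omega)}\le1$.

Then $A$ has distribution $\mu$, and the event "$\omega\in A$ and $f(\omega)=j$" has probability $p\,r_j$. By the law of large numbers, $\|\pi_f(A)-r\|_1\le\gamma$ with probability at least $1-4^{-k}/2$ once $m$ is large. The required $m$ does not depend on $t$, as there are finitely many vertices. When this event occurs together with $r(f)=r$, we have $A\in\mathcal G_t$. The bound follows.

Next we use the bounded differences inequality [McDiarmid, 1989]. If a function $h$ of $m$ independent variables changes by at most 1 when one variable changes, then each of the events $h-\mathbb Eh\ge s$ and $h-\mathbb Eh\le-s$ has probability at most $\exp(-2s^2/m)$. Let $h$ be the Hamming distance to $\mathcal G_t$. The two tails give
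$$\mu(\mathcal G_t)\,\mu(h\ge s)\le\exp\left(-\frac{2(\mathbb Eh)^2+2\max\{0,s-\mathbb Eh\}^2}{m}\right)\le\exp(-s^2/m).$$
Call a set *$t$-good* if its $d$-distance to $\mathcal G_t$ is at most $\gamma$. For large $m$, the sets that are not $t$-good have measure at most
$$2\cdot4^k\exp(-\gamma^2p^2m)<\frac1{2(b+1)}.$$

Divide $[m]$ into $b$ equal blocks. For sets $A,B$ and $0\le i\le b$, let $H_i(A,B)$ agree with $B$ on the first $i$ blocks and with $A$ elsewhere. Consecutive sets $H_i$ are at distance at most $1/(bp)\le\gamma$. If $A,B$ are drawn independently from $\mu$, then each $H_i(A,B)$ has distribution $\mu$. So all $b+1$ of them are $t$-good with probability greater than $1/2$. We can therefore fix a set $A_t^*$ such that all $H_i(A_t^*,B)$ are $t$-good for a family of sets $B$ of measure greater than $1/2$.

For two settings $t,t'$, these families have a common member $B$. Going from $A_t^*$ to $B$ and on to $A_{t'}^*$ takes $\ell=2b$ steps, and every set visited is $t$-good or $t'$-good. Replace each set by a nearest window, using a fixed rule, and let $A_t$ be the window replacing $A_t^*$. A good set has size within $2\gamma pm$ of $pm$, so it moves by at most $2\gamma$. The steps now have length at most $5\gamma$. Each window is within $3\gamma$ of $\mathcal G_t$ or $\mathcal G_{t'}$, so (1) gives the lower bound $\rho-5\gamma$. △

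**Proof of Lemma 2.** Extend the coloring to $\{0,\dots,M\}^2$ by giving color 1 to points with $i+j>M$. The added cells have no corner of color 0, so none is three-colored. Scale the square to $[0,1]^2$. Assign the vectors $(-1,-1)$, $(1,0)$, $(0,1)$ to the colors $0,1,2$, and interpolate linearly in each cell to obtain a vector field $F$. Define
$$\varphi(x)=\mathrm{clip}(x+3F(x)),$$
where clip truncates each coordinate to $[0,1]$. The partial derivatives of $F$ are at most $2M$ in absolute value, so $\varphi$ is $(1+12M)$-Lipschitz.

The boundary conditions give $F_i(x)\le0$ when $x_i=0$, and $F_i(x)\ge0$ when $x_i=1$. Hence $\varphi$ preserves coordinates equal to 0 or 1. Every convex combination of just two of the three vectors has maximum norm at least $1/3$. So $\varphi(x)$ has a coordinate in $\{0,1\}$ unless $x$ lies in a three-colored cell.

Let $\Phi$ apply $\varphi$ to each pair of coordinates in turn. Computability and the first two properties follow. If two coordinates of $\Phi(x)$ lie in $(0,1)$, then both did so immediately after their pair was processed. The input to that application of $\varphi$ lies in a three-colored cell. △

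**Proof of Lemma 3.** Since $\rho\le2$, we have $\eta<1$ and $S\ge2$. Put $\alpha=1/(12(k+S))$.

*Step 1: Readers.* We create cut variables one at a time. Those created so far, together with the given variables, are *available*. A *measurement* applies a continuous $[0,1]$-valued function, from a fixed finite list, to the parameters of a bounded number of available variables. A *legal answer* is any multiple of $\alpha$ in $[0,1]$ within $\alpha$ of the true value. Repeating a measurement may give a different answer.

A *reader* is a deterministic procedure that makes measurements, has read-only access to the circuit, and uses logarithmic memory and polynomial time whatever answers it receives. Its *possible outputs* at $\theta$ are the outputs of runs in which all answers are legal.

We realize a reader in the network as follows. By uniform continuity, a legal answer can be looked up in a finite table once the relevant parameters are known to a suitable constant accuracy. By Hoeffding's inequality, logarithmically many independent samples per measurement achieve this accuracy in all measurements, with probability at least $1-\eta$. The reader thus becomes a machine with polynomially many configurations that consumes samples. We offer it samples from the available variables in a fixed cyclic order, for sufficiently many full cycles. It skips those from variables it is not waiting for.

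For the $i$th sample, add a deterministic copy $X_i$ of the corresponding variable $Y$, and delete the edge $Y\to X_i$. Add a variable $C_i$, with parents $C_{i-1}$ and $X_i$, that holds the configuration of the machine once it has processed this sample. Here $C_0$ is constant. A child of the last $C_i$ holds the output. In $N_\theta$ these variables form a tree in which the $X_i$ are independent samples. So the output variable is a possible output with probability at least $1-\eta$.

*Step 2: Wires.* A *wire* is the output variable of a reader with outputs in $[k]$. Each wire is made available to all later readers, so all its outgoing edges are deleted. The wires are the only new cut variables. The $O_s$ will be the outputs of $S$ final readers. This gives (a).

Now let $\theta$ be as in (b), and let $\delta_j$ be the point mass at $j$. Say that a wire $W$ is *set to $j$* if $j$ is the only possible output of its reader. In that case $\|Pr_\theta(W)-\delta_j\|\le2\eta$, and so $\|\theta_W-\delta_j\|\le\epsilon+2\eta$. Define
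$$w_j=\max\{0,\|\theta_W-\delta_j\|-\epsilon-2\eta\},\qquad \lambda_j(W)=\frac{w_j}{w_1+\dots+w_k}.$$
Every $K(q)$ lies in the convex hull of the $\delta_j$. Hence $\max_j\|c-\delta_j\|\ge\rho>\epsilon+2\eta$ for all $c\in\Delta$, and the denominator is positive. The $\lambda_j$ are therefore continuous functions of $\theta_W$, and
$$\sum_j\lambda_j(W)=1,\qquad \lambda_j(W)=0\ \text{ if $W$ is set to }j.\tag{2}$$
Our list of measurable functions consists of the coordinates of $u$ and the sums of subsets of the $\lambda_j$.

*Step 3: Digits.* Let $\tau(z)=\min\{1,3z,3-3z\}$, and let $a_j=j/(k+1)$ for $j\in[k]$. For each coordinate $t\in T$ we create wires $W_1,\dots,W_{n-1}$ and define numbers in $[0,1]$ by
$$z_1=u_t(\theta),\qquad z_{i+1}=\sum_{j:\ a_j<\tau(z_i)}\lambda_j(W_i).\tag{3}$$
A reader obtains an estimate $\tilde z_1$ by measuring $u_t$. It obtains $\tilde z_{i+1}$ by measuring the sum in (3) with $\tilde z_i$ in place of $z_i$. The reader defining $W_i$ computes $\tilde z_i$, which needs only earlier wires, and outputs the $j$ for which $a_j$ is nearest to $\tau(\tilde z_i)$.

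We claim that $|\tilde z_i-z_i|\le\alpha$ in every legal run. This holds for $i=1$. If it holds for $i$, then $|\tau(\tilde z_i)-\tau(z_i)|\le3\alpha$ in every legal run. Suppose that an index $j$ occurs in exactly one of the true sum and the measured sum. Then $|a_j-\tau(z_i)|\le3\alpha$. So in every legal run of the reader defining $W_i$, its value of $\tau(\tilde z_i)$ is within $6\alpha<1/(2(k+1))$ of $a_j$. Hence $W_i$ is set to $j$, and $\lambda_j(W_i)=0$ by (2). The two sums are thus equal, which proves the claim for $i+1$.

By (2) and (3), $z_{i+1}=\tau(z_i)$ whenever $\tau(z_i)\in\{0,1\}$. So if $z_i\in[1/3,2/3]$, the subsequent terms are $1,0,0,\dots$. In particular, at most one term lies in $[1/3,2/3]$.

For $s\in[S]$ let $\beta_s=\frac13+\frac{s}{3(S+1)}$, and let $b_i^s$ be 1 if $z_i>\beta_s$ and 0 otherwise. Read the word $b^s$ as a Gray code: the $i$th most significant binary digit of its value is $b_1^s\oplus\dots\oplus b_i^s$. Two of these words are either equal or of the forms $w010\cdots0$ and $w110\cdots0$, where the suffix after the differing bit may be empty. So their values differ by at most 1. If $u_t=0$, all words are $0\cdots0$, with value 0. If $u_t=1$, all words are $10\cdots0$, with value $2^n-1$.

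Call $s$ *clean* if $|z_i-\beta_s|>\alpha$ for every $i$ and every coordinate $t$. The $\beta_s$ are more than $2\alpha$ from each other and from $1/3$ and $2/3$. So each coordinate spoils at most one index, and at most $|T|\le\eta S$ indices are not clean. For clean $s$, every legal run recovers $b_i^s$ by comparing $\tilde z_i$ with $\beta_s$.

Given $\theta$, we can carry out one legal run in polynomial time using the tables of Step 1. Let $x_t^s$ be the value of the word it produces, divided by $2^n-1$. For clean $s$ this word is $b^s$, which gives the first two properties in (b).

*Step 4: Gates.* Extend the circuit for $\Psi$ to accept Gray codes. Assume that its gates have at most two inputs, and number them in topological order, counting input bits as gates. For each $s$ we make a separate copy of the following construction. Let $v_g$ be the value of gate $g$ on the words $b^s$, and let $v_I$ be the string of values of a set $I$ of gates.

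Create a wire for each set $I$ of $k$ gates and each sequence $\sigma_1,\dots,\sigma_k$ of distinct strings in $\{0,1\}^I$. There are polynomially many such wires, and we create them in order of $\max I$. The reader of this wire evaluates each gate in $I$ by the procedure below. It outputs $j$ if it finds the string $\sigma_j$, and outputs 1 if it finds none of these strings. We say that the wires for $I$ are *correct* if each is set to $j$ whenever $\sigma_j=v_I$.

Correct wires let a reader *shrink* $I$, as follows. Begin with all $2^k$ strings as candidates for $v_I$. While at least $k$ remain, take the first $k$, measure $\lambda_1,\dots,\lambda_k$ on their wire, and discard a candidate with the largest answer. By (2), the true string receives an answer of at most $\alpha$, while some candidate receives at least $1/k-\alpha>\alpha$. So $v_I$ is among the $k-1$ survivors. These can be distinguished by at most $k-2$ coordinates, since we can repeatedly choose a coordinate that splits a class of survivors not yet distinguished. Hence, on the survivors, some coordinate is a function of the others. This expresses the true value of one gate of $I$ in terms of the other $k-1$.

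To evaluate gate $g$, a reader maintains a set $I$ of fewer than $k$ gates and a Boolean function $h$ with $v_g=h(v_I)$. Initially $I=\{g\}$. It repeats the following until $I$ is empty:

1. Remove the largest gate from $I$. If it is an input, compute it as in Step 3 and substitute its value in $h$. Otherwise, substitute its definition in $h$ and add its inputs to $I$.
2. If now $|I|=k$, shrink $I$ and substitute the resulting expression in $h$.

The largest gate decreases in every round, whatever the answers. The reader stores only a bounded number of gate numbers, counters and constant-size tables. It consults only digit wires and wires with $\max I<g$, so the construction is acyclic. If $s$ is clean, induction on $g$ shows that every legal run evaluates gate $g$ correctly, and that the wires with $\max I=g$ are correct.

Finally, the reader for $O_s$ evaluates the output gates and returns the element of $\mathcal A$ that they encode, or a default element if they encode none. For clean $s$, its only possible output is $\Psi(x^s)$. This gives the last property in (b). △

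**Proof of Theorem 3.** Fix $0<\eta<(\rho-\epsilon)/10$, and take $m,\ell$ and the windows $A_t$ from Lemma 1. Create $\Omega$ and the probes. Let $T$ be a finite $\eta$-net of the settings. Writing $t^*$ for the setting that $\theta$ gives the probes, define
$$u_t(\theta)=\mathrm{clip}\big(2-d(t,t^*)/\eta\big),\qquad t\in T.$$
Some $u_t$ equals 1, and $u_t>0$ implies $d(t,t^*)<2\eta$.

*Windows on the skeleton.* Identify the vertices of $[0,1]^T$ with subsets $V\subseteq T$. Choose $t(V)\in V$ for each nonempty $V$, and choose $t(\emptyset)\in T$ arbitrarily. For the edge from $V$ to $V\cup\{t\}$, fix the sequence $A^0,\dots,A^\ell$ that Lemma 1 gives for $t(V)$ and $t(V\cup\{t\})$. At a point $x$ of this edge, let $G(x)=A^i$, where $i$ is the integer nearest to $\ell x_t$, with ties rounded up. These definitions agree at the vertices. The map $G$ has two properties.

- **(G1)** If $x,x'$ lie on the skeleton and $\|x-x'\|_\infty<1/(2\ell)$, then $d(G(x),G(x'))\le\eta$. Indeed, on a common edge their indices differ by at most 1. Otherwise both points are at distance less than $1/(2\ell)$ from a common vertex, and both receive its window.
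- **(G2)** If $x$ lies on the skeleton and agrees with $u(\theta)$ wherever $u(\theta)$ is 0 or 1, then $R(t^*,G(x))\ge\rho-3\eta$. Indeed, the vertices of the smallest face containing $x$ are nonempty subsets of $\{t:u_t>0\}$. Their chosen settings are thus within $2\eta$ of $t^*$. Now apply Lemma 1, with equal settings if $x$ is a vertex, and then (1).

*The network.* Given a SPERNER instance, take $\Phi$ and $L$ from Lemma 2, and the least $n$ with $L/(2^n-1)<1/(2\ell)$. For $x\in\Gamma_n$, let $\Psi(x)=G(\Phi(x))$ if $\Phi(x)$ lies on the skeleton, and let $\Psi(x)$ be a fixed window otherwise. A circuit for $\Psi$ can be built in polynomial time. Apply Lemma 3 to the probes, with $\mathcal A$ the set of windows.

Choose a constant $\nu$ with $k^{-\nu}\le\eta$. Add uniform $k$-valued roots $U_1,\dots,U_\nu$ and deterministic copies $U_i'$, and delete the edges $U_i\to U_i'$. Add a binary variable $B$, with these $2\nu$ parents, that equals 1 exactly when $U_i=U_i'$ for all $i$. Finally, add a binary leaf $E$ with
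$$Pr(E=1\mid\Omega,B,O_1,\dots,O_S)=\begin{cases}p&\text{if }B=1,\\[2pt] \frac1S\,|\{s:\Omega\in O_s\}|&\text{if }B=0.\end{cases}$$
The evidence is $E=1$, which gives Condition 1.

In $N$, we have $B=1$ with certainty. So $E$ is independent of the other variables and $Pr(\mathbf e)=p$. Those other variables are deterministic functions of $\Omega,U_1,\dots,U_\nu$, whose constantly many joint values can be enumerated. This gives Condition 4.

In $N_\theta$, removing $E$ leaves a forest with the parents of $E$ in distinct trees. Together with Lemma 3(a), this gives Condition 3. It also shows that $\Omega$ is independent of $(B,O_1,\dots,O_S)$. Each $O_s$ is a window, so $Pr_\theta(\mathbf e)=p$, which completes Condition 2. Moreover, $B$ is independent of the other parents and $Pr_\theta(B=1)=k^{-\nu}$. Therefore
$$Pr_\theta(Y_f|\mathbf e)=k^{-\nu}\,Pr_\theta(Y_f)+\frac{1-k^{-\nu}}S\sum_{s=1}^S\mathbb E_\theta\big[\pi_f(O_s)\big].\tag{4}$$

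*Recovering a solution.* Let $\theta$ be a rational $\epsilon$-fixed point. The cut variables added by Lemma 3 are disconnected from $E$ in $N_\theta$, so their posteriors equal their priors. Thus Lemma 3(b) applies, and we compute $x^1,\dots,x^S$. We claim that some $\Phi(x^s)$ lies outside the skeleton. By Lemma 2, this yields a three-colored cell in polynomial time.

Suppose instead that all these points lie on the skeleton. Fix a clean index $s_0$, and let $A=G(\Phi(x^{s_0}))$. Since $\Phi$ preserves coordinates equal to 0 or 1, (G2) gives
$$R(t^*,A)\ge\rho-3\eta.$$
By the choice of $n$ and (G1), we have $d(\Psi(x^s),A)\le\eta$ for every clean $s$.

Now view (4) as a mixture of distributions. Its first term, the indices that are not clean, and the outcomes $O_s\ne\Psi(x^s)$ for clean $s$ have total weight at most $3\eta$. These components are within distance 2 of $\pi_f(A)$. All other components are within $\eta$ of $\pi_f(A)$, by (1). Hence, for every $f$,
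$$\|Pr_\theta(Y_f|\mathbf e)-\pi_f(A)\|\le7\eta.$$
The residual of $\theta$ is therefore at least $R(t^*,A)-7\eta\ge\rho-10\eta>\epsilon$, a contradiction. △
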